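\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newenvironment{proofsketch}{\begin{proof}[Proof sketch]}{\end{proof}}
\allowdisplaybreaks

\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\widehat{\mathrm{err}}}
\newcommand{\cond}{\operatorname{cond}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}

\begin{document}
\begin{frontmatter}

\title{One Smooth Spurious Minimum Makes Local Black-Box Training of a Leaky ReLU Layer Exponentially Hard in the Worst Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alternating methods such as DANTE train one layer at a time and appeal to quasi-convexity to solve each layer's problem. We study how far this approach can go. Fix any leaky ReLU layers above the trained one, and take the squared loss with noiseless labels. Consider randomized solvers that start within distance $R$ of the optimum, stay within $O(R)$ of the start, and see exact full-batch values and gradients. We prove that if even one dataset has a spurious local minimum away from the activation kinks, then every such solver needs $\exp(\Omega(R^2/\epsilon))$ queries to reach error $\epsilon$ from a worst-case start on a worst-case dataset. The hard datasets have size and dimension at most $R^2/\epsilon$, and random guessing matches the bound on them. The hypothesis holds for almost all weights whenever a nonlinear layer feeds a narrower one. We deduce that a weak, preconditioned form of quasi-convexity is necessary for any subexponential solver in this model. We also locate the worst-case transition. If the slope ratios and condition numbers of the frozen layers multiply to less than $3+2\sqrt2$, then $O(R^2/\epsilon)$ queries suffice at any depth. For every larger value, a network with three hidden units requires exponentially many.
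\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Neural networks are usually trained by updating all of their layers together, and the resulting optimization problem is hard to analyze. An appealing alternative is to freeze every layer but one, solve the smaller problem that remains, and move on to the next layer. The value of this idea depends on whether the smaller problem is really easier.

Sinha et al.~\cite{dante} built their method, DANTE, on a specific reason why it should be. Hazan et al.~\cite{sngd} had shown that normalized gradient descent (NGD) efficiently minimizes functions that are Strictly Locally Quasi-Convex (SLQC). Sinha et al.\ prove this property for an output layer with leaky ReLU activations, and state it for a hidden layer in their Theorems 4 and 5. For slopes $0<a\le b$ and bounds $R_1,R_2$ on the norms of the two layers, their hidden-layer constant is
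\[
\kappa=\Bigl(\frac{a}{4b^5R_2^2R_1}-\frac{R_1}{\epsilon}\Bigr)^{-1}.
\]
This is positive only for $\epsilon>4b^5R_1^2R_2^2/a$, whereas under these norm bounds the error never exceeds $4b^4R_1^2R_2^2$. The hidden-layer problem at small $\epsilon$ is therefore left open.

One could hope to close this gap with a sharper proof, with a weaker property than SLQC, or with a better solver than NGD. A spurious local minimum rules out the first route but not the other two, since a solver may add noise, use curvature, or jump across a barrier. In this work we show that one spurious minimum rules out all three, for solvers that use full-batch values and gradients in a ball around their starting point. Throughout, the loss is the squared loss, the labels are noiseless, $R$ bounds the initial distance to the optimum, and the ball has radius a fixed multiple of $R$. Our contributions are as follows.

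\begin{itemize}
\item We prove an amplification theorem for arbitrary frozen leaky ReLU layers. If some dataset has a spurious local minimum away from the kinks, then for other datasets and starting points every solver of the above kind needs $\exp(\Omega(R^2/\epsilon))$ queries (Theorem~\ref{thm:main}). Random guessing attains this order on the hard instances (Proposition~\ref{prop:blind}).
\item We show that the hypothesis holds for almost all weights when a nonlinear layer feeds a narrower one. In this case the bound survives small changes to the upper layers. For one hidden layer with a linear output it survives arbitrary changes to the output layer, so alternation does not help (Theorem~\ref{thm:narrow}).
\item We show that a form of quasi-convexity is necessary. If a subexponential solver exists, then one fixed, nontrivial linear transformation of the gradient has nonnegative inner product with $W-W^*$, on every dataset and at almost every $W$ (Theorem~\ref{thm:necessary}).
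\item We find where the worst-case cost jumps from $O(R^2/\epsilon)$ to exponential. It does so when the total distortion of the frozen layers crosses $3+2\sqrt2$. For one hidden layer we give the transition in terms of the slopes and the condition number of the output matrix (Theorems~\ref{thm:easy} and~\ref{thm:sharp}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:main} states the results, Section~\ref{sec:examples} illustrates them, and Section~\ref{sec:proofs} contains the full proofs.

\section{Related Work}
\label{sec:related}

Positive results in this area mostly concern generalized linear models, which have no nonlinear layer above the trained one. Besides \cite{sngd,dante}, see Frei et al.~\cite{frei} on gradient descent, and Wang and Wibisono~\cite{wang} and Kuruzov et al.~\cite{kuruzov} on quasar-convexity. Our analysis of NGD is the standard one from~\cite{sngd}.

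Spurious local minima are well documented~\cite{auer,safran,yun,zimmermann}. Yun et al.~\cite{yun} obtain them by placing all samples in one linear region of the network and taking the best linear fit. The three-sample example in Theorem~\ref{thm:narrow} uses their idea. Orthogonal copies of a small example give exponentially many minima~\cite{auer} and defeat gradient descent from a random start~\cite{yehudai}. These results describe the landscape or the path of a particular algorithm. They do not bound the number of queries of a general solver, which could treat orthogonal copies one at a time.

General lower bounds come in three kinds. Goel et al.~\cite{gkmr} prove NP-hardness for realizable sums of ReLUs, together with running-time bounds exponential in powers of $1/\epsilon$. These allow full access to the data, but they are conditional on complexity hypotheses and concern specific architectures. Statistical query and noisy-gradient bounds~\cite{shamir,ggjkk} are unconditional, but they need inexact answers and targets of growing complexity. Oracle bounds in nonsmooth optimization~\cite{ny,ks,kps} allow exact answers, but the hard function is designed freely. Our bound is unconditional, allows exact answers, and holds for a prescribed network that the solver knows, with only the data hidden. In exchange, it confines the queries to a ball. We know of no earlier result that turns a spurious minimum of a given network into such a bound.

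Hiding a random direction from an algorithm is a classical device~\cite{ny,ks}, and matching moments along that direction is familiar from Diakonikolas et al.~\cite{dks}. What we add is a way to match the moments exactly, using a spurious minimum, while keeping the labels realizable. Finally, Furman et al.~\cite{furman} show that tree tensor networks can be hard to learn even though their minimum-norm local minima are global. We study the other implication, from bad minima to hardness.

\section{The Query Complexity of Training One Layer}
\label{sec:main}

\subsection{Problem Formulation}

Let $W\in\R^{k\times d}$ be the layer being trained. We call the frozen part of the network above it the \emph{head}:
\[
F=\phi_L\circ V_L\circ\cdots\circ\phi_2\circ V_2\circ\phi_1:\R^k\to\R^q .
\]
The $V_l$ are matrices. Each $\phi_l$ applies a generalized ReLU~\cite{dante} to every coordinate, with slope $a_l$ on negative inputs and $b_l$ on nonnegative inputs, where $0<a_l\le b_l$. The case $a_l=b_l$ is a linear activation. As in \cite{dante}, there are no biases. We assume that $F$ is not identically zero.

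For an input $u$, let $D_l(u)$ be the diagonal matrix of slopes used by $\phi_l$. We call the list of these matrices the \emph{pattern} of $u$, and we write
\[
J(u)=D_L(u)V_L\cdots V_2D_1(u),\qquad B=\prod_{l\ge1} b_l\prod_{l\ge2}\|V_l\|_{\mathrm{op}} .
\]
Then $F(u)=J(u)u$, the map $F$ is $B$-Lipschitz, and $F(su)=sF(u)$ for $s>0$. Unmarked norms and inner products are Euclidean for vectors and Frobenius for matrices.

We work in the idealized setting of \cite{sngd,dante}. The inputs $x_1,\dots,x_m\in\R^d$ have norm at most one, and $y_i=F(W^*x_i)$ for some $W^*$. The error and its backpropagated gradient are
\[
\err(W)=\frac1m\sum_{i=1}^m\|F(Wx_i)-y_i\|^2,\qquad
G(W)=\frac2m\sum_{i=1}^mJ(Wx_i)^\top\bigl(F(Wx_i)-y_i\bigr)x_i^\top .
\]
This setting favors an alternating method, because the frozen layers already have their correct values. An \emph{instance of radius $R$} is such a dataset together with a starting point $W_0$ that satisfies $\|W_0-W^*\|\le R$.

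\subsection{Background and Preliminaries}

\begin{defn}[\textbf{Local Quasi-Convexity} \cite{sngd,dante}]
The error is $(\epsilon,\kappa,W^*)$-SLQC at $W$ if either $\err(W)\le\epsilon$, or $G(W)\ne0$ and $\langle G(W),W'-W\rangle\le0$ whenever $\|W'-W^*\|\le\epsilon/\kappa$.
\end{defn}

\begin{defn}[\textbf{Solver}]
Let $\Lambda\ge1$. A \emph{$\Lambda$-solver} is a randomized algorithm that is given $F,W_0,R,\epsilon$ and $m$. It adaptively queries points $W$ with $\|W-W_0\|\le\Lambda R$ and receives $\err(W)$ and $G(W)$ exactly. Its output counts as a query, and its computation is unlimited. It \emph{succeeds} if some query has $\err(W)\le\epsilon$.
\end{defn}

The convergence proof of NGD on an SLQC function keeps the iterates within distance $R$ of $W^*$ until it succeeds. That guarantee is therefore a guarantee for a $2$-solver.

Call $u$ \emph{regular} if the pattern is constant on a neighborhood of $u$. For each pattern, every pre-activation is a linear form in $u$. A point outside the kernels of the nonzero forms among these is regular, so almost every point is regular.

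\begin{defn}[\textbf{Trap}]
A \emph{trap} for $F$ consists of inputs $\xi_1,\dots,\xi_n\in\R^{d_0}$ and matrices $\hat A,A^*\in\R^{k\times d_0}$ such that every $\hat A\xi_j$ is regular, and
\[
\ell(A)=\sum_{j=1}^n\|F(A\xi_j)-F(A^*\xi_j)\|^2
\quad\text{satisfies}\quad \ell(\hat A)>0,\quad\nabla\ell(\hat A)=0 .
\]
\end{defn}

Near $\hat A$ the function $\ell$ is a convex quadratic. A trap is thus the same thing as a spurious local minimum away from the kinks, for some realizable dataset. The samples may carry positive weights, since a weight $\omega$ has the same effect as replacing $\xi_j$ by $\sqrt\omega\,\xi_j$.

\subsection{From One Trap to an Exponential Lower Bound}

A trap is a single finite example, and it may be very easy to escape. Our main result shows that its existence nevertheless fixes the worst-case cost of training under $F$.

\begin{theorem}
\label{thm:main}
Suppose that $F$ has a trap. There are $c,C>0$, depending only on $F$, with the following property. For all $\Lambda\ge1$, $R>0$ and $0<\epsilon\le cR^2$, there is a distribution over instances of radius $R$ on which every $\Lambda$-solver that makes $T$ queries succeeds with probability at most
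\[
C\,T\exp\Bigl(-\frac{cR^2}{\Lambda^2\epsilon}\Bigr).
\]
The instances have $m,d\le R^2/\epsilon$ and share a starting point with $\|W_0\|\le C\Lambda R$.
\end{theorem}

\begin{proofsketch}
We place one copy of the trap along a hidden direction $\theta$. A second copy, on the opposite side, is labeled by the spurious minimum $\hat A$. The stationarity of $\hat A$ makes the two gradients along $\theta$ cancel. Further copies remove $\theta$ from the Hessian, and a single matrix $W^*$ realizes all the labels. The error then equals one fixed quadratic unless the query is correlated with $\theta$. The full proof is in Section~\ref{pf:main}.
\end{proofsketch}

The error agrees with that quadratic on a neighborhood of each uncorrelated query, so the bound also holds for solvers that receive higher derivatives. In fact, derivatives do not improve the order of the exponent at all.

\begin{proposition}
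\label{prop:blind}
For every head there is a nonadaptive $2$-solver that uses only function values, makes at most $\lceil 8\exp(4k\max\{B^2R^2/\epsilon,d\})\rceil$ queries, and succeeds with probability at least $3/4$ on every instance of radius $R$ and dimension $d$.
\end{proposition}

The proof is in Section~\ref{pf:blind}. For a fixed head with a trap and fixed $\Lambda\ge2$, the randomized query complexity over instances with $d\le R^2/\epsilon$ is therefore $\exp(\Theta(R^2/\epsilon))$.

\subsection{Layers That Feed a Narrower Layer}

We next show that traps are the rule in the usual architectures.

\begin{theorem}
\label{thm:narrow}
Let $L\ge2$ and $a_1<b_1$, and suppose that $V_2$ is not injective. Suppose also that at some input $u$ no pre-activation vanishes and no column of $J(u)$ is zero.
\begin{enumerate}
\item[(a)] $F$ has a trap with three samples, so Theorem~\ref{thm:main} applies.
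\item[(b)] There is $\varrho>0$, depending only on $F$, such that the conclusion of Theorem~\ref{thm:main} holds for the following stronger solvers. At each query they may also replace every $V_l$ by any $V_l'$ with $\|V_l'-V_l\|\le\varrho$. They receive the error of the modified network on the same data, and its gradients in all layers. They succeed if this error is at most $\epsilon$.
\item[(c)] If $L=2$ and $a_2=b_2$, then (b) holds with no restriction on $V_2'$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Following the kernel of $V_2$ across one kink gives two inputs with the same output, whose midpoint has a different output. These three points form a trap whose residuals are orthogonal to every linear predictor. The cancellation in Theorem~\ref{thm:main} then does not depend on the upper layers. See Section~\ref{pf:narrow}.
\end{proofsketch}

The last hypothesis holds for almost all weights. Indeed, fix $u=(1,\dots,1)$. For each of the finitely many patterns, the pre-activations and the entries of $J(u)$ are nonzero polynomials in the weights. Hence almost every head with $a_1<b_1$ whose second layer has fewer than $k$ units is covered. So is every single-output network in Theorem 4 of \cite{dante} with $a<b$, $k\ge2$ and all output weights nonzero.

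\subsection{A Form of Quasi-Convexity Is Necessary}

By Theorem~\ref{thm:main}, a head that admits an efficient solver has no trap on any dataset. Convex duality turns this into an inequality. For $P\in\R^{k\times k}$, define
\[
\Psi_P(u,u^*)=\bigl\langle F(u)-F(u^*),\;J(u)P(u-u^*)\bigr\rangle .
\]
On every realizable dataset,
\begin{equation}
\label{eq:aim}
\langle P^\top G(W),W-W^*\rangle=\frac2m\sum_{i=1}^m\Psi_P(Wx_i,W^*x_i).
\end{equation}

\begin{theorem}
\label{thm:necessary}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose that, for some fixed $\Lambda$, there are $\Lambda$-solvers for $F$ that succeed with probability at least $1/2$ on all instances using $\exp(o(R^2/\epsilon))$ queries as $R^2/\epsilon\to\infty$. Then there is a matrix $P$ with $\Psi_P(u,u^*)\ge0$ for all regular $u$ and all $u^*$, and with strict inequality for some such pair. In particular, $\langle P^\top G(W),W-W^*\rangle\ge0$ on every realizable dataset for almost every $W$.
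\item[(b)] Suppose that $\|P\|_{\mathrm{op}}\le1$, $\lambda>0$, and $\Psi_P(u,u^*)\ge\lambda\|F(u)-F(u^*)\|^2$ for all $u,u^*$. Then NGD along $P^\top G$, with step length $\lambda\sqrt\epsilon/B$, is a $2$-solver that succeeds within $1+B^2R^2/(\lambda^2\epsilon)$ queries. If $P=I$, the error is $(\epsilon,B\sqrt\epsilon/\lambda,W^*)$-SLQC at every $W$, for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

\begin{proofsketch}
Having no trap means that zero is not a convex combination of gradients of misfitted samples. A separating hyperplane supplies $P$. Part (b) is the usual distance argument for NGD. See Section~\ref{pf:necessary}.
\end{proofsketch}

The matrix $P$ depends only on the head, and it may be singular. The necessary condition in (a) and the sufficient condition in (b) differ by the margin $\lambda$.

\subsection{Extending to Injective Multi-Layer Heads}

It remains to consider heads whose matrices are all injective, such as the decoder of an autoencoder. Let $\cond(V)$ be the ratio of the largest to the smallest singular value of an injective matrix $V$. Define the \emph{distortion} of the head, and its critical value, by
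\[
\Gamma=\prod_{l\ge1}\frac{b_l}{a_l}\prod_{l\ge2}\cond(V_l),\qquad \Gamma_*=3+2\sqrt2 .
\]
For one hidden layer, that is for $L=2$, we also write
\[
\beta=\frac{b_1-a_1}{b_1+a_1},\qquad K=\frac{b_2}{a_2}\cond(V_2).
\]

\begin{theorem}
\label{thm:easy}
Let all $V_l$ be injective. Put $s=\Gamma/\Gamma_*$; if $L=2$, one may instead put $s=K\beta$. If $s<1$, then the hypothesis of Theorem~\ref{thm:necessary}(b) holds with
\[
P=I,\qquad \lambda=\frac1{\Gamma^2}\cdot\frac{1-s^2}{1+s^2}.
\]
Hence the layer is SLQC for every $\epsilon>0$, and NGD needs $O(R^2/\epsilon)$ steps.
\end{theorem}

\begin{proofsketch}
We follow the angle between the secant $F(u)-F(u^*)$ and the tangent $J(u)(u-u^*)$ through the layers. In a suitable parametrization of angles, each layer adds at most the logarithm of its distortion, and a right angle lies at $\ln\Gamma_*$. See Section~\ref{pf:easy}.
\end{proofsketch}

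\begin{theorem}
\label{thm:sharp}
Let $L=2$ and $\sigma\ge1$, and take
\[
V_2=\frac12\begin{pmatrix}\sigma&\sigma&1\\-\sigma&-\sigma&1\\1&-1&-1\\-1&1&-1\end{pmatrix},
\]
which has condition number $\sigma$. If $K\beta>1$, the head has a trap with six samples, so Theorem~\ref{thm:main} applies. In particular, for every $\Gamma>\Gamma_*$ there is such a head of distortion $\Gamma$ in which $V_2$ has orthonormal columns and both activations are the same.
\end{theorem}

\begin{proofsketch}
The third hidden unit fixes the signs of the four outputs. The other two units then solve a mixture of linear regression and phase retrieval, with relative weight $(K\beta)^2$ on the latter. A trap appears as soon as this weight exceeds one. See Section~\ref{pf:sharp}.
\end{proofsketch}

\section{Examples and Results}
\label{sec:examples}

We report no experiments. Table~\ref{tab:summary} lists what the theorems give for the one-hidden-layer networks of \cite{dante}, in which both activations have the same slopes $a<b$. The leaky ReLU experiments in that paper use $b/a=100$, far above the critical ratio. Our bounds concern worst-case data and full-batch access, so they do not conflict with the performance observed there.

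\begin{table}[h]
\centering
\begin{tabular}{|l|c|}\hline
Output layer & Queries for the hidden layer\\ \hline\hline
One output, $k\ge2$, all weights nonzero & $\exp(\Theta(R^2/\epsilon))$\\ \hline
Fewer than $k$ outputs, almost all weights & $\exp(\Theta(R^2/\epsilon))$\\ \hline
Any orthonormal columns, $b/a<1+\sqrt2$ & $O(R^2/\epsilon)$\\ \hline
Theorem~\ref{thm:sharp} with $\sigma=1$, $b/a>1+\sqrt2$ & $\exp(\Theta(R^2/\epsilon))$\\ \hline
\end{tabular}
\caption{Worst-case complexity for $2$-solvers, for a fixed head and $d\le R^2/\epsilon$.}
\label{tab:summary}
\end{table}

\noindent\textbf{A trap that can be checked by hand.} In Theorem~\ref{thm:sharp}, take $\sigma=1$, $a=1/2$ and $b=3/2$. Let $\hat A$ send an input $(x,x',x'')$ to $(x,-x,x'')$, and let $A^*$ send it to $(x',-x',x'')$. Table~\ref{tab:trap} lists three samples and the vectors $g=J(\hat A\xi)^\top(F(\hat A\xi)-F(A^*\xi))$. The other three samples are obtained by negating the first two coordinates of $\xi$, which swaps the first two coordinates of $g$. The weighted sum of $g\xi^\top$ over the six samples is zero.

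\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}\hline
Input $\xi$ & Weight & $16g$\\ \hline\hline
$(1,0,91)$ & $4$ & $(33,7,0)$\\ \hline
$(1,3,91)$ & $1$ & $(-66,-14,0)$\\ \hline
$(1,-3,10)$ & $13$ & $(-30,-26,0)$\\ \hline
\end{tabular}
\caption{Half of a trap for an orthonormal output layer with $b/a=3$.}
\label{tab:trap}
\end{table}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}
\label{pf:main}

\begin{proof}
Multiplying all of $W,W_0,W^*$ by $R$ multiplies the error by $R^2$, so we may take $R=1$. By homogeneity we may also rescale the trap so that $\|\xi_j\|\le1$ for all $j$ and $\Delta=A^*-\hat A$ has norm one. Write $\ell_0=\ell(\hat A)$, and stack the outputs on the trap into vectors in $\R^{qn}$:
\[
\cF(A)=\bigl(F(A\xi_j)\bigr)_{j\le n},\qquad \cJ(A)=\bigl(J(\hat A\xi_j)A\xi_j\bigr)_{j\le n}.
\]
The map $\cJ$ is linear, and the condition $\nabla\ell(\hat A)=0$ reads
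\begin{equation}
\label{eq:stationary}
\langle\cJ(A),\cF(A^*)-\cF(\hat A)\rangle=0\qquad\text{for all }A .
\end{equation}
Choose $\delta\in(0,1]$ such that, whenever $\|A-\hat A\|\le\delta$, each $A\xi_j$ has the pattern of $\hat A\xi_j$ and $\ell(A)\ge\ell_0/2$. Then $\cF=\cJ$ on these matrices and on their positive multiples. Put
\[
t=\frac{\delta}{4\Lambda},\qquad
c_1=\min\Bigl\{\frac{\ell_0}{9n},\frac1{2n},\frac1{2d_0}\Bigr\},\qquad
c=\frac{c_1\delta^2}{16},\qquad N=\Bigl\lfloor\frac{c_1}{\epsilon}\Bigr\rfloor .
\]
Since $\epsilon\le c$, we have $N\ge c_1/(2\epsilon)\ge2$.

\medskip\noindent\textbf{Step 1: the instance.}
Let $d=(N+1)d_0$, and split $W$ into blocks $W^{(0)},\dots,W^{(N)}\in\R^{k\times d_0}$. For $z=(z_0,\dots,z_N)$ put $W[z]=\sum_iz_iW^{(i)}$. Then $W(z\otimes\xi)=W[z]\xi$ and $\|W[z]\|\le\|W\|\|z\|$.

Draw a uniformly random orthonormal basis $\theta,\zeta_1,\dots,\zeta_{N-1}$ of $\R^N$. Define $W_0$ and $W^*$ by requiring, for $z=(z_0,\zeta)\in\R\times\R^N$,
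\[
W_0[z]=z_0\Bigl(\frac{\hat A}{t}+\frac{\Delta}{1+t}\Bigr),\qquad
W^*[z]=W_0[z]+\langle\theta,\zeta\rangle\frac{\Delta}{1+t}.
\]
The matrix $W_0$ is deterministic, $\|W_0\|\le1+4\Lambda\|\hat A\|/\delta$, and $\|W^*-W_0\|\le1$. We use the following $2N$ vectors $z$, with weights $\omega_z$:
\[
\begin{array}{c|c|c}
z&\omega_z&W^*[z]\\ \hline
(t,\theta)&1&A^*\\
(1,-\theta)&t&\hat A/t\\
(1,\pm\zeta_i),\ 1\le i<N&(1+t)/2&W_0^{(0)}
\end{array}
\]
The inputs are the $m=2nN$ vectors $\sqrt{\omega_z/2}\;z\otimes\xi_j$, labeled by $W^*$. They lie in the unit ball because $\omega_z\le1$ and $\|z\|^2\le2$. The choice of $c_1$ gives $m,d\le1/\epsilon$. With $Y_z=\cF(W^*[z])$, homogeneity gives
\begin{equation}
\label{eq:err}
\err(W)=\frac1{4nN}\sum_z\omega_z\|\cF(W[z])-Y_z\|^2 .
\end{equation}
By the last column of the table, the label $Y_z$ in each row does not depend on the basis.

\medskip\noindent\textbf{Step 2: blind queries.}
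Let $\|W-W_0\|\le\Lambda$. For each $z$ in the last two rows,
\[
\|tW[z]-\hat A\|\le t(1+\sqrt2\Lambda)<\delta .
\]
For the first row,
\[
\|W[(t,\theta)]-\hat A\|\le\frac t{1+t}+t\Lambda+\|W[(0,\theta)]\|<\frac\delta2+\|W[(0,\theta)]\| .
\]
Call $W$ \emph{blind} if $\|W[(0,\theta)]\|\le\delta/2$. On a neighborhood of a blind point, all patterns are constant and $\cF(W[z])=\cJ(W[z])$ for every $z$ in the table. The oracle therefore returns the value and gradient of the quadratic
\[
Q(W)=\frac1{4nN}\sum_z\omega_z\|\cJ(W[z])-Y_z\|^2 .
\]
A blind query also fails, since the first row alone contributes at least $\ell_0/(8nN)>\epsilon$ to~\eqref{eq:err}.

\medskip\noindent\textbf{Step 3: $Q$ does not depend on the basis.}
Expand the squares. The constant term is a multiple of $\sum_z\omega_z\|Y_z\|^2$, which is deterministic. Since $\cJ(W[z])$ is linear in $z$, the quadratic term depends on the basis only through
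\[
\sum_z\omega_zzz^\top=
\begin{pmatrix}t^2+t+(N-1)(1+t)&t\theta^\top-t\theta^\top\\ t\theta-t\theta&(1+t)\bigl(\theta\theta^\top+\sum_i\zeta_i\zeta_i^\top\bigr)\end{pmatrix}
=(1+t)\begin{pmatrix}t+N-1&0\\0&I_N\end{pmatrix}.
\]
In the linear term, the contributions of $+\zeta_i$ and $-\zeta_i$ cancel because they have the same label. Using $Y_{(t,\theta)}=\cF(A^*)$ and $tY_{(1,-\theta)}=\cF(\hat A)$, we are left with
\[
\sum_z\omega_z\langle\cJ(W[z]),Y_z\rangle
=\Bigl\langle\cJ(W^{(0)}),\sum_z\omega_zz_0Y_z\Bigr\rangle
+\bigl\langle\cJ(W[(0,\theta)]),\cF(A^*)-\cF(\hat A)\bigr\rangle .
\]
The first summand does not depend on the basis. The second is zero by \eqref{eq:stationary}.

\medskip\noindent\textbf{Step 4: a fixed query is almost always blind.}
We use the spherical cap bound \cite[Lemma 2.2]{ball}: for a fixed $v\in\R^N$ and $0\le\tau<1$,
\[
\Pr\bigl(|\langle v,\theta\rangle|>\tau\|v\|\bigr)\le2e^{-N\tau^2/2}.
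\]
Fix $W$ with $\|W-W_0\|\le\Lambda$. Each of the $kd_0$ entries of $W[(0,\theta)]$ has the form $\langle v,\theta\rangle$. The squared norms of these vectors $v$ sum to at most $\Lambda^2$, because the blocks $1,\dots,N$ of $W_0$ vanish. If $W$ is not blind, one of the vectors satisfies $|\langle v,\theta\rangle|>\delta\|v\|/(2\Lambda)$. Hence
\[
\Pr(W\text{ is not blind})\le2kd_0\exp\Bigl(-\frac{N\delta^2}{8\Lambda^2}\Bigr)\le2kd_0\exp\Bigl(-\frac c{\Lambda^2\epsilon}\Bigr).
\]

\medskip\noindent\textbf{Step 5: adaptivity.}
Fix the solver's random choices and run it with all answers taken from $Q$. By Step 3, the resulting queries do not depend on the basis. If they are all blind, then by Step 2 and induction the run on the true instance is identical, and it fails. A union bound over the $T$ queries, followed by averaging over the solver's choices, proves the theorem.
\end{proof}

\subsection{Proof of Proposition \ref{prop:blind}}
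\label{pf:blind}

\begin{proof}
Put $\tau^2=\min\{\epsilon/B^2,R^2/d\}/(4k)$. Let $\mu_0$ and $\mu_*$ be the Gaussian measures on $\R^{k\times d}$ with covariance $\tau^2I$ and means $W_0$ and $W^*$. Under $\mu_*$,
\[
\mathbb E\,\err(W)\le B^2k\tau^2\le\epsilon/4,\qquad \mathbb E\|W-W^*\|^2=kd\tau^2\le R^2/4 .
\]
By Markov's inequality, the set $\mathcal E=\{W:\err(W)\le\epsilon,\ \|W-W^*\|\le R\}$ has $\mu_*(\mathcal E)\ge1/2$. By the Cauchy--Schwarz inequality,
\[
\frac14\le\mu_*(\mathcal E)^2\le\mu_0(\mathcal E)\int\Bigl(\frac{d\mu_*}{d\mu_0}\Bigr)^2d\mu_0
=\mu_0(\mathcal E)\,e^{\|W^*-W_0\|^2/\tau^2}\le\mu_0(\mathcal E)\,e^{R^2/\tau^2}.
\]
Draw $\lceil8e^{R^2/\tau^2}\rceil$ independent points from $\mu_0$, and query those within distance $2R$ of $W_0$. This ball contains $\mathcal E$, so the solver succeeds with probability at least $1-e^{-2}>3/4$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:narrow}}
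\label{pf:narrow}

\begin{proof}
(a) Fix a nonzero $\nu\in\ker V_2$, and write $h=\phi_1(u)$. The hypotheses on $u$ are open conditions and $\phi_1$ is a homeomorphism. We may therefore assume that the numbers $-h_i/\nu_i$, over all $i$ with $\nu_i\ne0$, are distinct. They are nonzero, because the coordinates of $u$ are the pre-activations of $\phi_1$. After replacing $\nu$ by $-\nu$ if necessary, some of them are positive. Let $\tau_0$ be the smallest positive one, attained at the index $i$.

For $\tau$ slightly larger than $\tau_0$, put
\[
u'=\phi_1^{-1}(h+\tau\nu),\qquad u''=(u+u')/2 .
\]
Since $V_2\nu=0$, we have $F(u')=F(u)$. The vectors $u$ and $u'$ differ in sign only in coordinate $i$, so
\[
\phi_1(u'')=h+\frac\tau2\nu-\gamma e_i,\qquad \gamma=\frac{b_1-a_1}2\min\{|u_i|,|u_i'|\}>0 .
\]
Let $\gamma'=\gamma/\phi_1'(u_i)$. As $\tau\downarrow\tau_0$ we have $\gamma'\to0$. Fix $\tau$ so that no pre-activation vanishes on the segment from $u$ to $u-\gamma'e_i$. Then $\phi_1(u-\gamma'e_i)=h-\gamma e_i$, and hence
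\[
F(u'')=F(u-\gamma'e_i)=F(u)-3w,\qquad\text{where } w=\tfrac13\gamma'J(u)e_i\ne0 .
\]
Take $\xi_1=(1,-1)$, $\xi_2=(1,0)$ and $\xi_3=(1,1)$. Let $A^*$ map these inputs to $u,u'',u'$ respectively, and let $\hat A$ map all three to the regular point $\hat u=u-\gamma'e_i/3$. Since $F(\hat u)=F(u)-w$, the residuals $r_j=F(\hat A\xi_j)-F(A^*\xi_j)$ are $-w,2w,-w$. They are nonzero and satisfy
\begin{equation}
\label{eq:normal}
\sum_{j=1}^3r_j\xi_j^\top=0 .
\end{equation}
Thus $\nabla\ell(\hat A)=2J(\hat u)^\top\sum_jr_j\xi_j^\top=0$, and we have a trap.

(b) Use this trap in Section~\ref{pf:main}. The rescaling there preserves \eqref{eq:normal}. Let $F'$ be the head with matrices $V_l'$. No pre-activation of $F$ vanishes at $\hat A\xi_j$. We can therefore choose $\delta$ and $\varrho$ such that $F'$ has this same pattern at every $A\xi_j$ whenever $\|A-\hat A\|\le\delta$ and $\|V_l'-V_l\|\le2\varrho$ for all $l$. On these matrices $A$ and their positive multiples, the stacked output of $F'$ is
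\[
\cJ'(A)=(J'A\xi_j)_{j\le3},
\]
where the single matrix $J'$ is a polynomial in the $V_l'$.

By \eqref{eq:normal}, the vector $\cF(A^*)-\cF(\hat A)$ is orthogonal to $(M\xi_j)_{j\le3}$ for every matrix $M$. This has two consequences. First, \eqref{eq:stationary} holds with $\cJ'$ in place of $\cJ$. Step 3 used only this identity and linearity. So near a blind query, the error is a function of $(W,V_2',\dots,V_L')$ that does not depend on the basis. Second, both $\cJ'(A)$ and $\cF(\hat A)$ have the form $(M\xi_j)_{j\le3}$, and therefore
\[
\|\cJ'(A)-\cF(A^*)\|^2=\|\cJ'(A)-\cF(\hat A)\|^2+\ell_0\ge\ell_0 .
\]
So blind queries still fail. Steps 4 and 5 are unchanged.

(c) If $L=2$ and $a_2=b_2$, the pattern does not depend on $V_2'$. The argument for (b) then applies to every $V_2'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:necessary}}
\label{pf:necessary}

\begin{proof}
(a) By Theorem~\ref{thm:main}, $F$ has no trap. Write $r(u,v)=F(u)-F(u-v)$, and consider
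\[
\mathcal S=\bigl\{J(u)^\top r(u,v)\,(u^\top,v^\top):\ u\text{ regular},\ r(u,v)\ne0\bigr\}\subset\R^{k\times2k}.
\]
This set is nonempty because $F$ is not constant. Suppose that a combination of its elements with positive weights $\omega_j$ were zero. Then the inputs $\xi_j=\sqrt{\omega_j}\,(u_j,v_j)$ would form a trap with $\hat A=[\,I\mid0\,]$ and $A^*=[\,I\mid-I\,]$. Hence $0\notin\operatorname{conv}\mathcal S$.

Two disjoint nonempty convex sets in a finite-dimensional space can be separated by a hyperplane that does not contain both \cite[Theorem 11.3]{rockafellar}. So some linear functional $[\,P_0\mid P\,]$ is nonnegative on $\mathcal S$ and positive somewhere on it. That is,
\[
\bigl\langle r(u,v),J(u)(P_0u+Pv)\bigr\rangle\ge0
\]
for all regular $u$ and all $v$, with strict inequality for some pair. The pairs with $r(u,v)=0$ satisfy this trivially.

Take $v=-\tau P_0u$ with $\tau>0$ small. Regularity gives $r(u,v)=J(u)v$, so the inequality becomes $-\tau\|J(u)P_0u\|^2+O(\tau^2)\ge0$. Hence $J(u)P_0u=0$ at every regular $u$. The inequality thus reduces to $\Psi_P(u,u-v)\ge0$, still strict for some pair. For almost every $W$, all points $Wx_i$ with $x_i\ne0$ are regular, and the last claim follows from \eqref{eq:aim}.

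(b) By \eqref{eq:aim} and the Cauchy--Schwarz inequality,
\[
\langle P^\top G(W),W-W^*\rangle\ge2\lambda\,\err(W),\qquad \|P^\top G(W)\|\le2B\sqrt{\err(W)} .
\]
Put $\eta=\lambda\sqrt\epsilon/B$, and suppose that $\err(W)>\epsilon$. Then $P^\top G(W)\ne0$, and its normalization $\hat G$ satisfies $\langle\hat G,W-W^*\rangle\ge\eta$. For $P=I$ this is the SLQC condition with $\epsilon/\kappa=\eta$. In general,
\[
\|W-\eta\hat G-W^*\|^2\le\|W-W^*\|^2-\eta^2 .
\]
There can be at most $R^2/\eta^2$ such steps. They stay within $R$ of $W^*$, and hence within $2R$ of~$W_0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:easy}}
\label{pf:easy}

For an angle $\alpha\in[0,\pi]$, define
\[
\Phi(\alpha)=\int_0^\alpha\frac{d\tau}{\max\{\sin\tau,|\cos\tau|\}} .
\]

\begin{lemma}
\label{lem:angle}
Let $E,E'$ be diagonal matrices with diagonal entries in $[a,b]$, where $a>0$. For all nonzero vectors $r,p$,
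\[
\Phi\bigl(\angle(Er,E'p)\bigr)\le\Phi\bigl(\angle(r,p)\bigr)+\ln(b/a).
\]
\end{lemma}

\begin{proof}
Let $H=\ln(E/\sqrt{ab})$ and $H'=\ln(E'/\sqrt{ab})$. Their diagonal entries $H_i,H_i'$ have absolute value at most $\frac12\ln(b/a)$. For $\tau\in[0,1]$, let $x$ and $y$ be the unit vectors along $e^{\tau H}r$ and $e^{\tau H'}p$, and let $\alpha$ be the angle between them. Since $\dot x=Hx-\langle x,Hx\rangle x$, and likewise for $y$,
\[
\frac d{d\tau}\cos\alpha=\sum_i(H_iX_i+H_i'Y_i),\qquad X_i=x_iy_i-x_i^2\cos\alpha,\quad Y_i=x_iy_i-y_i^2\cos\alpha .
\]
Suppose that $0<\alpha<\pi$. There are orthonormal vectors $f,g$ with $x=f\cos\frac\alpha2+g\sin\frac\alpha2$ and $y=f\cos\frac\alpha2-g\sin\frac\alpha2$. Substitution gives
\[
X_i+Y_i=(f_i^2-g_i^2)\sin^2\alpha,\qquad Y_i-X_i=2f_ig_i\sin\alpha\cos\alpha .
\]
Therefore
\[
|X_i|+|Y_i|=\max\{|X_i+Y_i|,|X_i-Y_i|\}\le(f_i^2+g_i^2)\sin\alpha\,\max\{\sin\alpha,|\cos\alpha|\}.
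\]
Summing over $i$ gives $|\dot\alpha|\le\ln(b/a)\max\{\sin\alpha,|\cos\alpha|\}$. The continuous function $\tau\mapsto\Phi(\alpha)$ thus has derivative at most $\ln(b/a)$ in absolute value whenever it lies strictly between $0$ and $\Phi(\pi)$. It is therefore $\ln(b/a)$-Lipschitz on $[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:easy}]
Let $v=u-u^*\ne0$, $r=F(u)-F(u^*)$ and $p=J(u)v$, so that $\Psi_I(u,u^*)=\langle r,p\rangle$. Taking difference quotients in each activation gives
\[
r=\bar D_LV_L\cdots V_2\bar D_1v,\qquad p=D_LV_L\cdots V_2D_1v,
\]
where $\bar D_l$ and $D_l$ are diagonal with diagonal entries in $[a_l,b_l]$. Both vectors have norm between $B\|v\|/\Gamma$ and $B\|v\|$.

\medskip\noindent\textbf{The case $s=\Gamma/\Gamma_*$.}
The two products start from the same vector, at angle zero. Apply Lemma~\ref{lem:angle} at each activation. Apply it also at each $V_l$, taking $E=E'$ to be the matrix of singular values; the other two factors of the thin singular value decomposition preserve angles. For $\alpha=\angle(r,p)$ we obtain $\Phi(\alpha)\le\ln\Gamma$.

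Integration gives $\Phi(\pi/4)=\ln(1+\sqrt2)$. Since $\tan(\pi/8)=1/(1+\sqrt2)$, it follows that
\[
\Phi(\alpha')=\ln\bigl(\Gamma_*\tan(\alpha'/2)\bigr)\qquad\text{for }\pi/4\le\alpha'\le\pi/2 .
\]
On $(0,\pi/4]$ the left side minus the right side has derivative $1/\cos\alpha'-1/\sin\alpha'\le0$, so the left side is at least the right side there. Now $\Phi(\alpha)<\ln\Gamma_*=\Phi(\pi/2)$ gives $\alpha<\pi/2$, and then $\tan(\alpha/2)\le s$. Hence
\[
\langle r,p\rangle\ge\frac{1-s^2}{1+s^2}\cdot\frac{B^2\|v\|^2}{\Gamma^2}\ge\lambda\|r\|^2 .
\]

\medskip\noindent\textbf{The case $L=2$, $s=K\beta$.}
This case combines the classical inequalities of Kantorovich and Wielandt~\cite{hj}, whose short proofs we include. Put $r_1=\bar D_1v$, $p_1=D_1v$ and $M=(\bar D_2D_2)^{1/2}V_2$. Then $\langle r,p\rangle=\langle Mr_1,Mp_1\rangle$ and $\cond(M)\le K$.

Let $\rho=b_1/a_1$. We have $p_1=Er_1$ for a diagonal $E$ with $(E-\rho I)(E-\rho^{-1}I)\preceq0$. Hence
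\[
(\rho+\rho^{-1})\langle r_1,p_1\rangle\ge\|r_1\|^2+\|p_1\|^2\ge2\|r_1\|\|p_1\| .
\]
For the unit vectors $x,y$ along $r_1,p_1$, this says that $\|x-y\|\le\beta\|x+y\|$. So $\|M(x-y)\|\le s\|M(x+y)\|$. Moreover,
\begin{align*}
4\langle Mx,My\rangle&=\|M(x+y)\|^2-\|M(x-y)\|^2,\\
4\|Mx\|\|My\|&\le\|M(x+y)\|^2+\|M(x-y)\|^2 .
\end{align*}
The cosine of the angle between $Mr_1$ and $Mp_1$ is therefore at least $(1-s^2)/(1+s^2)$. Both vectors have norm at least $B\|v\|/\Gamma$, and we conclude as before.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
\label{pf:sharp}

\begin{proof}
For $h\in\R^3$ write $h_\pm=(h_1\pm h_2)/2$. Then
\[
V_2h=\bigl(\sigma h_++\tfrac12h_3,\;-\sigma h_++\tfrac12h_3,\;h_--\tfrac12h_3,\;-h_--\tfrac12h_3\bigr).
\]
So $\|V_2h\|^2=2\sigma^2h_+^2+2h_-^2+h_3^2$, and the singular values are $\sigma,1,1$. If $V_2h$ and $V_2h^*$ both have signs $(+,+,-,-)$, then
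\begin{equation}
\label{eq:metric}
\|\phi_2(V_2h)-\phi_2(V_2h^*)\|^2=2a_2^2\bigl[K^2(h_+-h_+^*)^2+(h_--h_-^*)^2\bigr]+\frac{a_2^2+b_2^2}2(h_3-h_3^*)^2 .
\end{equation}
Multiplying $F$ by a positive constant does not affect traps, so we may take $\phi_1(x)=x+\beta|x|$.

\medskip\noindent\textbf{Step 1: the samples.}
Let $\mu=K\beta>1$, fix $Z>(\mu^2+1)/(\mu^2-1)$, and define
\[
\psi(z)=\mu^2(1-|z|)+1-z,\qquad \chi(z)=K^2(1-|z|)+1-z .
\]
Both functions are positive at $0$. We have $\psi(Z)<0$ and $\psi(-Z)=\mu^2+1-(\mu^2-1)Z<0$. Since $K>\mu$, also $\chi(\pm Z)<0$. Put $n_0=2$ and $n_{\pm Z}=-1$. For $z\in\{0,\pm Z\}$, the numbers
\[
\omega_z=n_z/\psi(z),\qquad C_z=C'\psi(z)/\chi(z)
\]
are then positive, where $C'>0$ is a large constant. The six inputs are $\xi=(\varsigma,\varsigma z,C_z)$ with $\varsigma=\pm1$, and they have weights $\omega_z$. Take
\[
\hat A=\begin{pmatrix}1&0&0\\-1&0&0\\0&0&1\end{pmatrix},\qquad
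A^*=\begin{pmatrix}0&1&0\\0&-1&0\\0&0&1\end{pmatrix}.
\]
For large $C'$, the output pre-activations under both matrices have the strict signs $(+,+,-,-)$ on all six inputs. Each $\hat A\xi=(\varsigma,-\varsigma,C_z)$ is thus regular, and \eqref{eq:metric} applies near it.

\medskip\noindent\textbf{Step 2: the gradient.}
For $u$ near $\hat A\xi$, the vector $h=\phi_1(u)$ satisfies $h_+=u_++\beta\varsigma u_-$ and $h_-=u_-+\beta\varsigma u_+$. Let $h^*=\phi_1(A^*\xi)$. At $u=\hat A\xi$,
\[
h_+-h_+^*=\beta(1-|z|),\qquad h_--h_-^*=\varsigma(1-z),\qquad h_3-h_3^*=0 .
\]
In particular, the loss is positive. The partial derivatives of \eqref{eq:metric} in $u_-$, $u_+$ and $u_3$ are
\[
4a_2^2\,\varsigma\psi(z),\qquad 4a_2^2\,\beta\chi(z),\qquad 0 .
\]
The gradient in $A$ vanishes if the weighted sum of $\xi$ times each of these derivatives is zero. Since $\sum_zn_z=\sum_zzn_z=0$,
\begin{align*}
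\sum_{z,\varsigma}\omega_z\,\varsigma\psi(z)\,(\varsigma,\varsigma z,C_z)&=2\sum_zn_z\,(1,z,0)=0,\\
\sum_{z,\varsigma}\omega_z\,\chi(z)\,(\varsigma,\varsigma z,C_z)&=2C'\sum_zn_z\,(0,0,1)=0 .
\end{align*}
Hence we have a trap.

Finally, take $\sigma=1$ and the same slope ratio $\rho$ in both layers. Then $\Gamma=\rho^2$ and $K\beta=\rho(\rho-1)/(\rho+1)$. The latter exceeds one exactly when $\rho>1+\sqrt2$, that is, when $\Gamma>\Gamma_*$.
\end{proof}

\section{Conclusion and Future Work}

We asked how far the layer-wise guarantees behind DANTE can be improved. They hold at every accuracy and every depth when the frozen layers have distortion below $3+2\sqrt2$, and this constant cannot be raised. For solvers that use full-batch values and gradients near their starting point, the loss of quasi-convexity cannot in general be made up for by a better algorithm. One spurious minimum away from the kinks yields instances on which no such solver improves on random guessing by more than a constant factor in the exponent.

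\subsection*{Future Work and Extensions}

Three questions remain open. First, our starting point is chosen together with the data and depends on $\Lambda$, and the query ball is centered there rather than at the origin. We prove no lower bound for unrestricted queries. Second, gradients of individual samples can reveal the hidden direction, so the bound does not cover small minibatches or solvers that read the data. Some restriction of this kind is needed, because a solver that reads the data can invert an injective head and finish by linear regression. Third, we do not decide the complexity at exactly $\Gamma=\Gamma_*$ or $K\beta=1$. More generally, we do not know whether every head without a trap admits a polynomial solver.

\begin{thebibliography}{99}

\bibitem{dante} V.~B. Sinha, S.~Kudugunta, A.~R. Sankar, S.~T. Chavali, P.~Kar, V.~N. Balasubramanian, DANTE: Deep AlterNations for Training nEural networks, Neural Networks (2020). arXiv:1902.00491.

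\bibitem{sngd} E.~Hazan, K.~Y. Levy, S.~Shalev-Shwartz, Beyond convexity: stochastic quasi-convex optimization, NeurIPS (2015). arXiv:1507.02030.

\bibitem{frei} S.~Frei, Y.~Cao, Q.~Gu, Agnostic learning of a single neuron with gradient descent, NeurIPS (2020). arXiv:2005.14426.

\bibitem{wang} J.-K. Wang, A.~Wibisono, Continuized acceleration for quasar convex functions in non-convex optimization, ICLR (2023).

\bibitem{kuruzov} I.~Kuruzov, A.~Agafonov, V.~Abronin, D.~Dvinskikh, A.~Gasnikov, Continuized quasar-convex acceleration via an unbiased finite-mixing network oracle (2026). arXiv:2611.04597.

\bibitem{auer} P.~Auer, M.~Herbster, M.~K. Warmuth, Exponentially many local minima for single neurons, Advances in Neural Information Processing Systems 8 (1996).

\bibitem{safran} I.~Safran, O.~Shamir, Spurious local minima are common in two-layer ReLU neural networks, ICML (2018). arXiv:1712.08968.

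\bibitem{yun} C.~Yun, S.~Sra, A.~Jadbabaie, Small nonlinearities in activation functions create bad local minima in neural networks, ICLR (2019). arXiv:1802.03487.

\bibitem{zimmermann} J.~P. Zimmermann, A.~Balakin, M.~Grillo, G.~Loho, Removing spurious minima for planar features by skip connections (2026). arXiv:2610.01728.

\bibitem{yehudai} G.~Yehudai, O.~Shamir, Learning a single neuron with gradient methods, COLT (2020). arXiv:2001.05205.

\bibitem{gkmr} S.~Goel, A.~Klivans, P.~Manurangsi, D.~Reichman, Tight hardness results for training depth-2 ReLU networks, ITCS (2021).

\bibitem{shamir} O.~Shamir, Distribution-specific hardness of learning neural networks, Journal of Machine Learning Research 19 (2018).

\bibitem{ggjkk} S.~Goel, A.~Gollakota, Z.~Jin, S.~Karmalkar, A.~Klivans, Superpolynomial lower bounds for learning one-layer neural networks using gradient descent, ICML (2020). arXiv:2006.12011.

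\bibitem{ny} A.~S. Nemirovski, D.~B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).

\bibitem{ks} G.~Kornowski, O.~Shamir, Oracle complexity in nonsmooth nonconvex optimization, Journal of Machine Learning Research 23 (2022).

\bibitem{kps} G.~Kornowski, S.~Padmanabhan, O.~Shamir, On the hardness of meaningful local guarantees in nonsmooth nonconvex optimization (2024). arXiv:2409.10323.

\bibitem{dks} I.~Diakonikolas, D.~M. Kane, A.~Stewart, Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures, FOCS (2017).

\bibitem{furman} Z.~Furman, S.~W\"aldchen, Y.~Bei, L.~Hodgkinson, Benign loss landscapes can coexist with worst-case hardness (2026). arXiv:2609.13057.

\bibitem{ball} K.~Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, MSRI Publications 31 (1997).

\bibitem{rockafellar} R.~T. Rockafellar, Convex Analysis, Princeton University Press (1970).

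\bibitem{hj} R.~A. Horn, C.~R. Johnson, Matrix Analysis, 2nd edition, Cambridge University Press (2013).

\end{thebibliography}
\end{document}
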